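\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title[\null]{Extremal noise for the filtering of scalar systems with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the filtering error of a scalar linear system with
nonpositive drift coefficient can be made by memory in its two independent
driving noises. Each noise is a Brownian motion plus an adapted drift of mean
square at most $\ep^2$. Among Gaussian noises, we show that the least long-run
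error is attained, for every $\ep$, by the two-parameter process of Inoue,
Nakano and Anh. For $\ep$ up to an explicit level $\ep_0$, the same process
minimizes the long-run average error among all such noises, Gaussian or not.
This fails once $\ep$ exceeds an absolute multiple of $\ep_0$, where we
construct a non-Gaussian noise that does better. The gain in average error is
never more than a factor of two. The main tool is a sharp entropy inequality
for filters.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In this paper, we consider the class $\V(\ep)$, $\ep\ge0$, of noise processes
\begin{equation}\label{eq:1.1}
V(t)=B(t)-\int_0^t\alpha(s)ds\qquad(t\ge0),
\end{equation}
where $B(\cdot)$ is a Brownian motion with respect to some filtration, and
$\alpha(\cdot)$ is progressively measurable with
\[
\E[\alpha(t)]=0,\qquad \E[\alpha(t)^2]\le\ep^2\qquad(\text{a.e. }t\ge0).
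\]
We assume neither that $V(\cdot)$ is Gaussian nor that it has stationary
increments. The number $\ep$ bounds the amount of memory. Indeed, in the
natural filtration of $V(\cdot)$, the drift is the part of the next increment
that the past predicts, and $\frac12\int_0^T\E[\alpha(t)^2]dt$ is the entropy
of $V(\cdot)$ on $[0,T]$ relative to Wiener measure.

Inoue et al.~\cite{INA} studied the Gaussian stationary increment process
\begin{equation}\label{eq:1.2}
V(t)=W(t)-p\int_0^t\xi(s)ds,\qquad
\xi(t)=\int_{-\infty}^te^{-(p+q)(t-u)}dW(u),
\end{equation}
where $q>0$, $p>-q$ and $W(\cdot)$ is a two-sided Brownian motion. It belongs
to $\V(\ep)$ with $\ep^2=p^2/(2(p+q))$. For independent noises $V_1,V_2$ of this
form, they found a three-dimensional optimal filter for the system
\begin{equation}\label{eq:1.3}
\begin{aligned}
dX(t)&=\theta X(t)dt+\sigma dV_1(t),& X(0)&=X_0,\\
dY(t)&=\mu X(t)dt+dV_2(t),& Y(0)&=0,
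\end{aligned}
\end{equation}
where $X_0$ is a centered Gaussian variable, possibly zero, independent of
$(V_1,V_2)$. Many richer noises are available. See Anh et al.~\cite{AIK} and
Inoue and Nakamura \cite{IN} for more general kernels in \eqref{eq:1.2}, and
Afterman et al.~\cite{ACKM} for the long-run filtering error under fractional
noise, which lies outside \eqref{eq:1.1}.

Our question is whether a richer noise with the same amount of memory can be
filtered more accurately than \eqref{eq:1.2}. Let $\F^Y(\cdot)$ be the augmented
filtration of $Y(\cdot)$, and put
\[
\widehat X(t)=\E[X(t)|\F^Y(t)],\qquad P(t)=\E[(X(t)-\widehat X(t))^2].
\]
We seek the least long-run value of $P(\cdot)$ over independent
$V_1,V_2\in\V(\ep)$. Thus both noises are subject to the same bound. The
condition $\E[\alpha(t)]=0$ costs nothing, since a deterministic drift does not
affect $P(\cdot)$.

We assume throughout that $\theta\le0$ and $\sigma\mu\ne0$. After rescaling $X$
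and changing the sign of $Y$ if necessary, we may take $\sigma=1$ and $\mu>0$.
We write
\[
a=-\theta,\qquad c=(a^2+\mu^2)^{1/2}.
\]
To each \emph{real} number $\ep$ we attach constants $r>0$, $k$, $q$, $p$ and
$\gamma(\ep)$ by
\begin{equation}\label{eq:1.4}
k=\frac{\mu}{r+a},\quad q=a+\mu k,\quad p=r-q=\ep\sqrt{2r},\quad
\gamma(\ep)=\frac{1+k^2}{2r}.
\end{equation}
The function $\gamma$ is decreasing, and $\gamma(0)=1/(c+a)$ is the limiting
Kalman-Bucy error. Two independent copies of \eqref{eq:1.2} with these $(p,q)$
lie in $\V(|\ep|)$ and give $P(t)\to\gamma(\ep)$ (Theorem \ref{thm:2.3}).

We first show that no independent Gaussian pair in $\V(\ep)$ has a smaller
limiting error, whatever $\ep\ge0$ is (Theorem \ref{thm:3.1}). For general
independent $V_1,V_2\in\V(\ep)$, the optimal filter is nonlinear, and we
consider the inequality
\begin{equation}\label{eq:1.5}
\liminf_{T\to\infty}\frac1T\int_0^TP(t)dt\ge\gamma(\ep).
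\end{equation}
We prove it for $\ep\le\ep_0$, where $\ep_0$ is explicit and exceeds
$\mu^2c^{-3/2}/30$. For $\ep<\ep_0$, the process \eqref{eq:1.2} is the only
minimizer with stationary increments (Theorem \ref{thm:4.4}). On the other
hand, there is an absolute constant $C$ such that \eqref{eq:1.5} is false
whenever $\ep\ge C\mu^2c^{-3/2}$ (Theorem \ref{thm:5.1}). Hence the range in
which the model of \cite{INA} cannot be improved is determined up to an
absolute factor, uniformly in the coefficients. For every $\ep$, the inequality
holds with $\gamma(\sqrt2\ep)\ge\gamma(\ep)/2$ on the right
(Proposition \ref{prop:4.5}).

The closest earlier work concerns estimation under entropy constraints. In the
static case, Dytso et al.~\cite{DFZP} bound the error from both sides when the
noise is a fixed Gaussian variable and the law of the signal is constrained.
Fau{\ss} et al.~\cite{FDP} constrain the joint law, and they handle independent
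signal and noise by adding the two entropies. For filtering, a joint constraint
is dual to an exponential criterion; see Speyer et al.~\cite{SFB}, Boel et
al.~\cite{BJP}, Levy and Nikoukhah \cite{LN} and Kleptsyna et al.~\cite{KLV}.
Proposition \ref{prop:4.5} and the worst-case bound in Theorem \ref{thm:2.3} are
results of this known kind, included for comparison. The new results are
Theorems \ref{thm:3.1}, \ref{thm:4.4} and \ref{thm:5.1}, in which both noises
vary but must stay independent. This nonconvex constraint changes the answer
from $\gamma(\sqrt2\ep)$ to $\gamma(\ep)$ for weak memory, and it makes Gaussian
noise suboptimal for strong memory.

The proof of \eqref{eq:1.5} rests on a sharp bound for the distance between a
Gaussian filter and the true nonlinear filter (Theorem \ref{thm:4.1}). It is in
the spirit of Talagrand's transportation inequality \cite{T}. Weissman
\cite{We} expressed this distance as a relative entropy when the observation
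noise is white, whereas here the law of that noise changes too. The example in
Theorem \ref{thm:5.1} takes from Witsenhausen \cite{Wi} the idea that a
lattice-like distribution can beat Gaussian ones in a linear-quadratic problem,
and combines it with classical phase modulation.

The plan of the paper is the following. Section \ref{sec:2} computes the error
for the noise \eqref{eq:1.2}. Section \ref{sec:3} treats Gaussian noise. In
Section \ref{sec:4}, we prove the entropy inequality and the lower bounds for
general noise. Section \ref{sec:5} contains the non-Gaussian example.

\section{Driving noise with bounded memory}\label{sec:2}

By the innovation theorem (Liptser and Shiryayev \cite[Theorem 7.12]{LS}), we may
replace $\alpha(t)$ in \eqref{eq:1.1} by its conditional expectation given the
past of $V(\cdot)$. This preserves the two moment conditions. In Sections
\ref{sec:2}--\ref{sec:4}, $(B_j,\alpha_j)$ denotes this representation of
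$V_j(\cdot)$. Since $V_1$ and $V_2$ are always independent, so are
$(B_1,\alpha_1)$ and $(B_2,\alpha_2)$. We write $V=(V_1,V_2)^*$, and similarly
$B$ and $\alpha$, with $*$ for the transpose. A hat denotes conditional
expectation given $\F^Y(t)$.

The equations \eqref{eq:1.4} amount to
\begin{equation}\label{eq:2.1}
\ep=\sqrt{\frac r2}-\frac1{\sqrt{2r}}\left(a+\frac{\mu^2}{r+a}\right).
\end{equation}
The right-hand side increases from $-\infty$ to $\infty$ on $(0,\infty)$ and
vanishes at $r=c$. So $r$ is well defined and increases with $\ep$, while $k$,
$q$ and $\gamma$ decrease. For $\ep\ge0$, we have $q\le c\le r$ and $k\le1$. We
put $\nu=1+k^2$. From $\mu=k(r+a)$ and $\mu k=q-a$, we get
\begin{equation}\label{eq:2.2}
\mu\nu=k(r+q).
\end{equation}

\begin{lem}\label{lem:2.1}
For $\ep\ge0$, we have
\[
\gamma(\ep)=\max_{s>\ep^2/2}\frac{(\sqrt{2s}-\ep)^2}{(s+a)^2+\mu^2},
\]
and the maximum is attained at $s=r$. Moreover,
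$\gamma(\sqrt2\ep)\ge\gamma(\ep)/2$.
\end{lem}

\begin{proof}
By the Cauchy-Schwarz inequality and $s+r\ge2\sqrt{sr}$,
\[
\sqrt{\nu}\,\{(s+a)^2+\mu^2\}^{1/2}\ge s+q=s+r-\ep\sqrt{2r}
\ge\sqrt{2r}(\sqrt{2s}-\ep).
\]
Both inequalities are equalities at $s=r$; in particular $\sqrt{2r}>\ep$. For the
last assertion, take $s=2r$ in the formula for $\gamma(\sqrt2\ep)$.
\end{proof}

We fix constants as in \eqref{eq:1.4}, and define
\[
v=(1,-k)^*,\quad w=(k,1)^*,\quad U(t)=\int_0^te^{-q(t-u)}dV(u),\quad
Z(t)=v^*U(t).
\]
Let $\widetilde X(\cdot)$ be the one-dimensional filter given by
\[
d\widetilde X(t)=-q\widetilde X(t)dt+kdY(t),\qquad\widetilde X(0)=0.
\]
Since $q=a+\mu k$, we have
\begin{equation}\label{eq:2.3}
X(t)-\widetilde X(t)=e^{-qt}X_0+Z(t).
\end{equation}
Suppose that $V_1,V_2\in\V(\ep')$ for some $\ep'$. Then
$m_j(t)=\E[U_j(t)^2]$ is bounded because $q>0$. The processes $U_1$ and $U_2$
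are centered and independent. This and It\^o's formula give
\begin{equation}\label{eq:2.4}
\E[Z^2]=m_1+k^2m_2,\qquad m_j'=1-2qm_j-2\E[\alpha_jU_j].
\end{equation}

We need two Gaussian reference laws. Let $\Pi$ be either the identity matrix $I$
or the projection $vv^*/\nu$, and put
\begin{equation}\label{eq:2.5}
W(t)=V(t)+p\int_0^t\Pi U(s)ds.
\end{equation}
Then $dU=-(qI+p\Pi)Udt+dW$. Hence $V\mapsto W$ is a linear homeomorphism of the
space of continuous paths on $[0,T]$ starting at $0$. We write $\mathbb P_\Pi$
for the law of $V$ under which $W$ is a two-dimensional Brownian motion. Under
$\mathbb P_I$, the $V_j$ are independent copies of \eqref{eq:1.2} with $\xi(0)$
replaced by $0$. We also put
\[
R(t)=ke^{-rt}\int_0^th(u)w^*dW(u),\qquad
h(u)=\begin{cases}e^{-qu}&(\Pi=I),\\ e^{-ru}&(\Pi=vv^*/\nu).\end{cases}
\]
When $X_0=0$, integration by parts shows that all these processes are continuous
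linear functionals of the path $V$.

\begin{lem}\label{lem:2.2}
Let $X_0=0$. Under $\mathbb P_\Pi$, we have
\begin{equation}\label{eq:2.6}
Z(t)=\int_0^te^{-r(t-u)}v^*dW(u),
\end{equation}
the processes $Z$ and $R$ are independent, and $Z(t)+R(t)$ is independent of
$\F^Y(t)$ for each $t$.
\end{lem}

\begin{proof}
Since $v^*\Pi=v^*$, we have $dZ=-rZdt+v^*dW$, which is \eqref{eq:2.6}. If
$\Pi=vv^*/\nu$, then $w^*V=w^*W$. If $\Pi=I$, then
\[
w^*V(s)=w^*W(s)-p\int_0^s\left(\int_0^ue^{-r(u-x)}w^*dW(x)\right)du.
\]
As $v^*w=0$, the pair $(R,w^*V)$ is independent of $Z$ in both cases.

Put $N(t)=Y(t)-\mu\int_0^t\widetilde X(s)ds$. Then
$d\widetilde X=-a\widetilde Xdt+kdN$, so $N$ generates $\F^Y$. By \eqref{eq:2.3},
$dN=\mu Zdt+dV_2$. Using $\nu V_2=w^*V-kv^*V$, $v^*dV=dZ+qZdt$ and
\eqref{eq:2.2}, we obtain
\[
\nu N(s)=w^*V(s)-k\left\{Z(s)-r\int_0^sZ(u)du\right\}.
\]
Let $s\le t$. From $\E[Z(t)Z(u)]=\nu r^{-1}e^{-rt}\sinh(ru)$ for $u\le t$, we get
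\[
\E\left[Z(t)\left\{Z(s)-r\int_0^sZ(u)du\right\}\right]
=\nu e^{-rt}\int_0^se^{-ru}du.
\]
Since $e^{-qu}-p\int_0^ue^{-r(u-x)}e^{-qx}dx=e^{-ru}$, both choices of $\Pi$ give
\[
\E[R(t)w^*V(s)]=k\nu e^{-rt}\int_0^se^{-ru}du.
\]
Thus $\E[(Z(t)+R(t))N(s)]=0$. All the variables are jointly Gaussian, and the
last assertion follows.
\end{proof}

\begin{thm}\label{thm:2.3}
{\rm(i)} Let $\ep\in\mathbf R$, and let $V_1,V_2$ be independent copies of
\eqref{eq:1.2} with $(p,q)$ as in \eqref{eq:1.4}. Then $V_j\in\V(|\ep|)$ and
$P(t)\to\gamma(\ep)$ as $t\to\infty$.

{\rm(ii)} For $\ep\ge0$ and all independent $V_1,V_2\in\V(\ep)$, we have
$\limsup_{t\to\infty}P(t)\le\gamma(-\ep)$.
\end{thm}

\begin{proof}
(i) Let $\xi_j$ be the process in \eqref{eq:1.2} that belongs to $V_j$. Then
$p^2\E[\xi_j(t)^2]=p^2/(2r)=\ep^2$. Since $d\xi_j=-q\xi_jdt+dV_j$, we have
$U_j(t)=\xi_j(t)-e^{-qt}\xi_j(0)$, so that $m_j(t)\to1/(2r)$. By \eqref{eq:2.3}
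and \eqref{eq:2.4}, $\limsup P(t)\le\gamma(\ep)$.

For the converse, reveal $X_0$, $\xi_1(0)$ and $\xi_2(0)$ to the observer. This
cannot increase the error. Subtracting their contributions to $(X,Y)$ leaves a
system independent of them, with initial value $0$ and noise law $\mathbb P_I$.
In that system $X-\widehat X=Z-\widehat Z=Z+\widehat R$ by Lemma \ref{lem:2.2}.
Since $\E[R(t)^2]\to0$ and $\E[Z(t)^2]\to\nu/(2r)$, we obtain (i).

(ii) We use the constants attached to $-\ep$. By \eqref{eq:2.4},
$m_j'\le1-2qm_j+2\ep\sqrt{m_j}$. The right-hand side vanishes at $m_j=1/(2r)$ and
is negative for larger values. As $m_j(0)=0$, it follows that $m_j\le1/(2r)$. Now
apply \eqref{eq:2.3} and \eqref{eq:2.4}.
\end{proof}

\begin{rem}
The family \eqref{eq:1.2} therefore contains a least favorable noise in
$\V(\ep)$. The proof also shows that, on the curve \eqref{eq:1.4}, the
three-dimensional filter of \cite{INA} has the same limiting error as the
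one-dimensional filter $\widetilde X$.
\end{rem}

\section{Lower bound for Gaussian noise}\label{sec:3}

Let $V_j\in\V(\ep)$ be Gaussian. On each interval $[0,T]$, its law is absolutely
continuous with respect to Wiener measure (\cite[Theorem 7.4]{LS}), hence
equivalent to it by the Feldman-H\'ajek dichotomy. By Hitsuda's theorem
\cite{H}, the drift of such a process in its own filtration has the form
\[
\alpha_j(t)=\int_0^tl_j(t,s)dB_j(s),
\]
where $l_j$ is a deterministic, locally square integrable Volterra kernel. In our
case,
\begin{equation}\label{eq:3.1}
\int_0^tl_j(t,s)^2ds\le\ep^2\qquad(\text{a.e. }t).
\end{equation}
The next theorem says that no choice of the two kernels, stationary or not, beats
\eqref{eq:1.2}. The proof is of Cram\'er-Rao type (cf.~Bobrovsky and Zakai
\cite{BZ}).

\begin{thm}\label{thm:3.1}
Let $\ep\ge0$, and let $V_1,V_2\in\V(\ep)$ be independent and Gaussian. Then
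$\liminf_{t\to\infty}P(t)\ge\gamma(\ep)$.
\end{thm}

\begin{proof}
We put $x(t)=e^{rt}-1$ and $g=(g_1,g_2)^*=(x'+ax,-\mu x)^*$. Let $f_j$ be the
locally square integrable solution of the Volterra equation
\begin{equation}\label{eq:3.2}
f_j(t)-\int_0^tl_j(t,s)f_j(s)ds=g_j(t),
\end{equation}
and define
\[
G(t)=\int_0^tf(s)^*dB(s),\qquad n(t)=\E[G(t)^2]=\int_0^t|f(s)|^2ds.
\]
For $s\le t$, \eqref{eq:3.2} gives $\E[G(t)V_j(s)]=\int_0^sg_j(u)du$. By
\eqref{eq:1.3}, it follows that $\E[G(t)X(s)]=x(s)$ and $\E[G(t)Y(s)]=0$. Hence
$G(t)$ is independent of $\F^Y(t)$, and
\begin{equation}\label{eq:3.3}
x(t)^2=\bigl(\E[G(t)(X(t)-\widehat X(t))]\bigr)^2\le n(t)P(t).
\end{equation}

By \eqref{eq:3.1} and \eqref{eq:3.2}, $|f(t)|\le|g(t)|+\ep\sqrt{n(t)}$ a.e. Also
$e^{-rt}|g(t)|$ tends to $\rho=\{(r+a)^2+\mu^2\}^{1/2}$. Fix $\delta>0$ and put
$y(t)=e^{-2rt}n(t)$. For almost all large $t$,
\[
y'\le(\rho+\delta+\ep\sqrt y)^2-2ry.
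\]
The right-hand side is at most $-\delta^2$ whenever
$(\sqrt{2r}-\ep)\sqrt y\ge\rho+2\delta$. Letting $\delta\downarrow0$ and using
Lemma \ref{lem:2.1}, we obtain
\[
\limsup_{t\to\infty}y(t)\le\frac{\rho^2}{(\sqrt{2r}-\ep)^2}=\frac1{\gamma(\ep)}.
\]
Together with \eqref{eq:3.3}, this proves the theorem.
\end{proof}

\section{Lower bounds for general noise}\label{sec:4}

\subsection{General inequality}\label{sec:4.1}

We write $H(\mathbb Q|\mathbb P_0)$ for relative entropy, and recall the Gibbs
inequality
\begin{equation}\label{eq:4.1}
\E_{\mathbb Q}[F]\le H(\mathbb Q|\mathbb P_0)+\log\E_0[e^F]\qquad
(F\in L^1(\mathbb Q)).
\end{equation}

Let $(M(t),Y(t))_{0\le t\le T}$ be any centered continuous Gaussian process under
$\mathbb P_0$, and let $J=[t_0,T]$. We assume that $M(t)$ is independent of
$\F^Y(t)$ for each $t\in J$. The error of an optimal filter has this property.
Let $\Lambda$ be the largest eigenvalue of the covariance operator of $M$ on
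$L^2(J)$, and assume that $\Lambda>0$.

\begin{thm}\label{thm:4.1}
If $\mathbb Q\ll\mathbb P_0$ and $\int_J\E_{\mathbb Q}[M(t)^2]dt<\infty$, then
\[
\int_J\E_{\mathbb Q}\Bigl[\bigl(\E_{\mathbb Q}[M(t)|\F^Y(t)]\bigr)^2\Bigr]dt
\le2\Lambda H(\mathbb Q|\mathbb P_0).
\]
The constant $2\Lambda$ cannot be lowered.
\end{thm}

\begin{proof}
Take a partition $t_0=s_1<\dots<s_{n+1}=T$. Put $\mathcal G_i=\F^Y(s_i)$ for
$i\le n$, and let $\mathcal G_{n+1}$ be generated by the whole of $(M,Y)$ and the
null sets. Let $\phi(t)=\phi_i$ on $(s_i,s_{i+1}]$, where $\phi_i$ is bounded and
$\mathcal G_i$-measurable. We write $\Phi=(\phi_1,\dots,\phi_n)^*$, and let
$\zeta$ be the vector with entries $\zeta_i=\int_{s_i}^{s_{i+1}}M(t)dt$. By
assumption, $\E_0[\zeta_i|\mathcal G_i]=0$. Therefore
\[
\zeta=\sum_{j=1}^n\Delta_j,\qquad
\Delta_j=\E_0[\zeta|\mathcal G_{j+1}]-\E_0[\zeta|\mathcal G_j],
\]
and the entries of $\Delta_j$ with index greater than $j$ vanish.

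The vector $\Delta_j$ is centered Gaussian and independent of $\mathcal G_j$. Let
$C_j$ be its covariance matrix. The expressions $\Phi^*\Delta_j$ and
$\Phi^*C_j\Phi$ involve only $\phi_1,\dots,\phi_j$, which are
$\mathcal G_j$-measurable. So $\exp(\Phi^*\Delta_j-\frac12\Phi^*C_j\Phi)$ is
$\mathcal G_{j+1}$-measurable and has conditional mean $1$ given $\mathcal G_j$.
Multiplying over $j$, we get
\[
\E_0\Bigl[\exp\Bigl(\Phi^*\zeta-\tfrac12\Phi^*\textstyle\sum_jC_j\Phi\Bigr)\Bigr]=1.
\]
Since $\sum_jC_j$ is the covariance matrix of $\zeta$, we have
$\Phi^*\sum_jC_j\Phi\le\Lambda\int_J\phi(t)^2dt$ pathwise. Hence \eqref{eq:4.1}
yields
\[
\E_{\mathbb Q}\left[\int_J\phi(t)M(t)dt-\frac\Lambda2\int_J\phi(t)^2dt\right]
\le H(\mathbb Q|\mathbb P_0).
\]
Such step processes are dense among the measurable $\F^Y$-adapted processes in
$L^2(dt\otimes\mathbb Q)$ (Karatzas and Shreve \cite[Proposition 3.2.6]{KS}). We
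may thus take $\phi(t)=\Lambda^{-1}\E_{\mathbb Q}[M(t)|\F^Y(t)]$, which gives the
inequality.

Finally, let $g$ be a unit eigenfunction for $\Lambda$, and let
$d\mathbb Q/d\mathbb P_0=\exp(\int_JgMdt-\Lambda/2)$. Then
$H(\mathbb Q|\mathbb P_0)=\Lambda/2$ and $\E_{\mathbb Q}[M(t)]=\Lambda g(t)$. By
Jensen's inequality the left-hand side is at least $\Lambda^2$, so equality
holds.
\end{proof}

\subsection{Linear systems with weak memory}\label{sec:4.2}

We return to \eqref{eq:1.3}. Revealing $X_0$ to the observer cannot increase the
error, and it reduces the system to the case $X_0=0$. So it suffices to prove
lower bounds for $P(\cdot)$ in that case, where \eqref{eq:2.3} gives
\begin{equation}\label{eq:4.2}
P(t)=\E[Z(t)^2]-\E[\widehat Z(t)^2].
\end{equation}
We write $\langle f\rangle_T=T^{-1}\int_0^Tf(t)dt$, and $o(1)$ refers to
$T\to\infty$.

We use F\"ollmer's entropy bound (see Lehec \cite[Proposition 1]{L}). It states
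that, for a Brownian motion $B$ and a progressively measurable $\beta$, the law
of $B-\int_0^\cdot\beta(s)ds$ on $[0,T]$ has entropy at most
$\frac12\int_0^T\E[|\beta(t)|^2]dt$ relative to Wiener measure.

\begin{lem}\label{lem:4.2}
Let $X_0=0$, and let $V_1,V_2\in\V(\ep')$ be independent for some $\ep'$. Take
any constants as in \eqref{eq:1.4} and either choice of $\Pi$, and put
$\beta=\alpha-p\Pi U$. Then
\[
\langle\E[\widehat Z^2]\rangle_T\le\frac{\nu}{r^2}\langle\E[|\beta|^2]\rangle_T+o(1).
\]
\end{lem}

\begin{proof}
Let $\mathbb Q$ be the law of $V$ on $[0,T]$. By \eqref{eq:2.5},
$dW=dB-\beta dt$. Since $V\mapsto W$ is a bijection, F\"ollmer's bound gives
\[
2H(\mathbb Q|\mathbb P_\Pi)\le\int_0^T\E[|\beta(t)|^2]dt.
\]
The function $\E[|\beta(t)|^2]$ is essentially bounded, and $h\in L^1\cap L^2$.
Hence there is a constant $K$ such that $R(t)$ has second moment at most
$Ke^{-2rt}$, under both $\mathbb Q$ and $\mathbb P_\Pi$.

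Fix $t_0$. By Lemma \ref{lem:2.2}, Theorem \ref{thm:4.1} applies with
$\mathbb P_0=\mathbb P_\Pi$ and $M=Z+R$. By \eqref{eq:2.6} and Young's inequality,
the covariance operator of $Z$ has norm at most $\nu/r^2$. That of $R$ on
$[t_0,T]$ has trace at most $Ke^{-2rt_0}/(2r)$. As $Z$ and $R$ are independent
under $\mathbb P_\Pi$, the sum of these two numbers bounds $\Lambda$. Since
$\widehat Z=\widehat M-\widehat R$, we obtain
\[
\left(\int_{t_0}^T\E[\widehat Z^2]dt\right)^{1/2}
\le\left\{\left(\frac\nu{r^2}+\frac{Ke^{-2rt_0}}{2r}\right)
\int_0^T\E[|\beta|^2]dt\right\}^{1/2}+\sqrt{\frac K{2r}}.
\]
We square this, divide by $T$, and let first $T\to\infty$ and then
$t_0\to\infty$.
\end{proof}

The lemma limits the advantage of the optimal filter over the Kalman-Bucy filter,
which was examined by simulation in \cite[Section 6]{INA}.

\begin{cor}\label{cor:4.3}
Let $X_0=0$, and let $V_j\in\V(\ep_j)$, $j=1,2$, be independent. Let
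$\widetilde X$ be the steady-state Kalman-Bucy filter, that is, the filter of
Section $\ref{sec:2}$ for $\ep=0$. Then
\[
\limsup_{T\to\infty}\bigl\langle\E[(X-\widetilde X)^2]-P\bigr\rangle_T
\le\frac{2\gamma(0)}{c}(\ep_1^2+\ep_2^2).
\]
\end{cor}

\begin{proof}
Here $p=0$, $\beta=\alpha$ and $\nu/r^2=2\gamma(0)/c$. Use \eqref{eq:4.2} and
Lemma \ref{lem:4.2}.
\end{proof}

The quantity $\nu q^2-r^2$ is positive at $\ep=0$ and decreases continuously to
$-\infty$. We define $\ep_0>0$ as the value of $\ep$ at which
\begin{equation}\label{eq:4.3}
r^2=(1+k^2)q^2.
\end{equation}
At this value, $k\le1$ and $q\le c\le r\le\sqrt2c$. By concavity,
$1-(1+x)^{-1/2}\ge0.29x$ on $[0,1]$. Hence
\begin{equation}\label{eq:4.4}
\ep_0=\sqrt{\frac r2}\left(1-\frac1{\sqrt{1+k^2}}\right)
\ge\frac{0.29\,\mu^2\sqrt{c/2}}{(1+\sqrt2)^2c^2}>\frac{\mu^2}{30c^{3/2}}.
\end{equation}

We come to the main lower bound.

\begin{thm}\label{thm:4.4}
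Let $0<\ep\le\ep_0$, and let $V_1,V_2\in\V(\ep)$ be independent. Then
\[
\liminf_{T\to\infty}\langle P\rangle_T\ge\gamma(\ep).
\]
If $\ep<\ep_0$, the $V_j$ have stationary increments, and equality holds, then
each $V_j$ has the law of \eqref{eq:1.2} with $(p,q)$ as in \eqref{eq:1.4}.
\end{thm}

\begin{proof}
We take $\Pi=I$, so that $\beta_j=\alpha_j-pU_j$, and put
$\delta_j=\langle\E[\beta_j^2]\rangle_T$. By \eqref{eq:2.4} and
$p^2+2pq=r^2-q^2$,
\begin{equation}\label{eq:4.5}
\E[\beta_j^2]=\E[\alpha_j^2]-p+(r^2-q^2)m_j+pm_j'.
\end{equation}
We have $\ep^2-p=-(r^2-q^2)/(2r)$ and $r>q$. Since $m_j$ is bounded, averaging
gives
\[
\langle m_j\rangle_T\ge\frac1{2r}+\frac{\delta_j}{r^2-q^2}+o(1).
\]
We combine this with \eqref{eq:2.4}, \eqref{eq:4.2} and Lemma \ref{lem:4.2}. As
$k\le1$, we obtain
\begin{equation}\label{eq:4.6}
\begin{split}
\langle P\rangle_T&\ge\gamma(\ep)+\frac{\delta_1+k^2\delta_2}{r^2-q^2}
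-\frac{\nu(\delta_1+\delta_2)}{r^2}+o(1)\\
&\ge\gamma(\ep)+\frac{\nu q^2-r^2}{r^2(r^2-q^2)}(\delta_1+\delta_2)+o(1).
\end{split}
\end{equation}
The last coefficient is nonnegative for $\ep\le\ep_0$, which proves the
inequality.

Suppose that $\ep<\ep_0$ and that equality holds. By \eqref{eq:4.6},
$\delta_j\to0$ along some sequence $T\to\infty$. Fix $j$ and $0<\ell<L$. There
are then intervals $[s_n,s_n+L]$ over which the integral of $\E[\beta_j^2]$ tends
to $0$. We have
\[
dU_j=-rU_jdt+dB_j-\beta_jdt,\qquad dV_j=-pU_jdt+dB_j-\beta_jdt.
\]
Solve these equations on $[s_n,s_n+L]$ with $\beta_j$ replaced by $0$, and with
$U_j(s_n)$ replaced by an independent normal variable of mean $0$ and variance
$1/(2r)$. The increments of the resulting noise have the law of those of
\eqref{eq:1.2}. Within $[s_n+L-\ell,s_n+L]$, they differ from the increments of
$V_j$ in $L^2$ by at most $Ke^{-r(L-\ell)}$ plus a term that vanishes as
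$n\to\infty$. The constant $K$ does not depend on $n$ or $L$, since $m_j$ is
bounded. By stationarity, the law of the increments of $V_j$ on this interval is
the same as on $[0,\ell]$. Letting $n\to\infty$ and then $L\to\infty$, we see that
$V_j$ has the finite-dimensional distributions of \eqref{eq:1.2}.
\end{proof}

The other choice of $\Pi$ gives a weaker bound that holds for all $\ep$.

\begin{prop}\label{prop:4.5}
For $\ep>0$ and all independent $V_1,V_2\in\V(\ep)$,
\[
\liminf_{T\to\infty}\langle P\rangle_T\ge\gamma(\sqrt2\ep)\ge\gamma(\ep)/2.
\]
\end{prop}

\begin{proof}
We use $\Pi=vv^*/\nu$ and the constants attached to $\sqrt2\ep$. Then
$\beta=\alpha-pZv/\nu$ and $\E[|\alpha|^2]\le p^2/(2r)$. The function
$m=\E[Z^2]/\nu$ satisfies $m'=1-2qm-2\E[Zv^*\alpha]/\nu$. So \eqref{eq:4.5} holds
with $|\beta|$, $|\alpha|$ and $m$ in place of $\beta_j$, $\alpha_j$ and $m_j$.
As before,
\[
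\langle P\rangle_T\ge\gamma(\sqrt2\ep)
+\left(\frac\nu{r^2-q^2}-\frac\nu{r^2}\right)\langle\E[|\beta|^2]\rangle_T+o(1).
\]
The middle term is nonnegative, and Lemma \ref{lem:2.1} completes the proof.
\end{proof}

\begin{ex}
Let $a=0$ and $\mu=1$, so that $\gamma(0)=1$. Then $q=k=1/r$, and \eqref{eq:4.3}
becomes $r^6=r^2+1$. This gives $\ep_0\approx0.186$. At this level, the least
long-run average error is $\gamma(\ep_0)\approx0.762$, and it is attained by
\eqref{eq:1.2} with $(p,q)\approx(0.282,0.869)$. Adding the two entropies gives
only the bound $\gamma(\sqrt2\ep_0)\approx0.678$.
\end{ex}

\section{Non-Gaussian noise with strong memory}\label{sec:5}

In \eqref{eq:1.2}, the drift is a linear function of
$\xi(t)=\int_{-\infty}^te^{-q(t-u)}dV(u)$. For the observation noise, we now
replace this linear function by a rapidly oscillating sine. The state then
shifts the phase of the oscillation seen in $Y(\cdot)$, and a nonlinear filter can
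read the shift even when $\mu$ is very small.

\begin{thm}\label{thm:5.1}
There are absolute constants $C,\eta>0$ with the following property. For all
$a\ge0$, $\mu>0$ and $\ep\ge C\mu^2c^{-3/2}$, there exist independent
$V_1,V_2\in\V(\ep)$ with stationary increments such that
\[
\limsup_{t\to\infty}P(t)\le\left(1-\frac{\eta\,\ep^2}{c+\ep^2}\right)\gamma(\ep).
\]
\end{thm}

\begin{proof}
\emph{Step 1: normalization.} Replace each of $X,Y,V_1,V_2$ by $\sqrt\tau$ times
its value at time $t/\tau$. This changes $(a,\mu,\ep)$ into
$(a/\tau,\mu/\tau,\ep/\sqrt\tau)$ and multiplies both the error and $\gamma$ by
$\tau$. The statement is invariant, so we may assume that
\[
a+\sqrt2\ep=1.
\]
Then $a<1$, $\ep<1$ and $c+\ep^2\ge a+\ep^2\ge1/2$. Also $r\ge1$ by
\eqref{eq:2.1}, whence $\gamma(\ep)\le1$. It is therefore enough to obtain
\begin{equation}\label{eq:5.1}
\limsup_{t\to\infty}P(t)\le\gamma(\ep)-2\eta\ep^2.
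\end{equation}

We take $C\ge2$. If $\mu\ge1$, then $c\le\sqrt2\mu$ and $\mu^2c^{-3/2}>1/2$,
contrary to $\ep<1$. So $\mu<1$, $c\le\sqrt2$, and
\begin{equation}\label{eq:5.2}
\mu^2\le2\ep/C\le\ep.
\end{equation}
By convexity, $(1+a)^{-2}\le\frac14+\frac34(1-a)$. Hence Lemma \ref{lem:2.1} with
$s=1$ gives
\begin{equation}\label{eq:5.3}
\gamma(\ep)\ge\frac12\cdot\frac{(1+a)^2}{(1+a)^2+\mu^2}
\ge\frac12-\frac{\mu^2}8-\ep\mu^2.
\end{equation}

\emph{Step 2: the noises.} Let $0<b\le\ep$. Let $\xi$ and $A$ be independent
stationary diffusions, indexed by $t\in\mathbf R$, that satisfy
\[
d\xi=-\xi dt+dB_1,\qquad dA=-\{A+b\sin(A/\mu)\}dt+dB_2.
\]
Both are ergodic. The invariant density of $A$ is proportional to the even
function $\exp\{-x^2+2b\mu\cos(x/\mu)\}$. We define
\[
dV_1=dB_1-\sqrt2\ep\,\xi dt,\qquad dV_2=dB_2-b\sin(A/\mu)dt,\qquad V_j(0)=0.
\]
These are independent members of $\V(\ep)$ with stationary increments, and
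\[
d\xi=-a\xi dt+dV_1,\qquad A(t)=\int_{-\infty}^te^{-(t-u)}dV_2(u).
\]
In particular, $\E[|A|]\le1+b$. It\^o's formula for $e^{inA/\mu}$ and stationarity
give
\begin{equation}\label{eq:5.4}
\bigl|\E[e^{inA/\mu}]\bigr|\le\frac{2\mu}n(\E[|A|]+b)\le6\mu\qquad(n=1,2).
\end{equation}

\emph{Step 3: a stationary filter.} We first estimate $\xi$ from the observation
$Y^\circ$ given by $Y^\circ(0)=0$ and
\[
dY^\circ=\mu\xi dt+dV_2=Ddt+dB_2,\qquad D=\mu\xi-b\sin(A/\mu).
\]
The past increments of $Y^\circ$ determine the phase
\[
\Theta(t)=\frac1\mu\int_{-\infty}^te^{-(t-u)}dY^\circ(u)=\psi(t)+\frac{A(t)}\mu,
\]
where $\psi(t)=\int_{-\infty}^te^{-(t-u)}\xi(u)du$. The pair $(\xi,\psi)$ is
centered Gaussian and independent of $A$, with $\E[\xi^2]=1/2$ and
$\E[\xi\psi]=\E[\psi^2]=1/4$. Thus
\[
\kappa:=\E[\xi\sin\psi]=e^{-1/8}/4.
\]
We define the gain $g$ and the estimator $S$ by
\[
g(t)=\frac\mu2+\kappa b\cos\Theta(t),\qquad
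S(t)=\int_{-\infty}^te^{-(t-u)}g(u)dY^\circ(u).
\]
Then $dS=(gD-S)dt+gdB_2$. It\^o's formula and stationarity give
$2\E[\xi S]=\E[\xi gD]$ and $\E[S^2]=\E[SgD]+\frac12\E[g^2]$. Hence
\begin{equation}\label{eq:5.5}
\E[(\xi-S)^2]=\tfrac12-\E[\xi gD]+\tfrac12\E[g^2]+\E[SgD].
\end{equation}

In what follows, all $O$-constants are absolute. From
$2\cos\Theta\sin(A/\mu)=\sin(\psi+2A/\mu)-\sin\psi$, we get
\begin{align*}
\E[\xi gD]&=\frac{\mu^2}4+\kappa b\mu\,\E[\xi^2\cos\Theta]
+\frac{\kappa b^2}2\bigl(\kappa-\E[\xi\sin(\psi+2A/\mu)]\bigr),\\
\E[g^2]&=\frac{\mu^2}4+\kappa b\mu\,\E[\cos\Theta]
+\frac{\kappa^2b^2}2\bigl(1+\E[\cos2\Theta]\bigr).
\end{align*}
By independence and \eqref{eq:5.4}, the four expectations on the right are
$O(\mu)$. So each of $\E[\xi gD]$ and $\E[g^2]$ equals
\[
\mu^2/4+\kappa^2b^2/2+O(b\mu^2+b^2\mu).
\]
For the last term of \eqref{eq:5.5}, we use the $L^2$ estimates
\[
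\|S\|_2\le\|gD\|_2+\|g\|_2=O(\mu+b),\qquad
\|gD-\mu^2\xi/2\|_2=O(b(\mu+b)).
\]
Since $\E[\xi S]=\frac12\E[\xi gD]=O((\mu+b)^2)$, they imply that
$\E[SgD]=O((\mu^2+b)(\mu+b)^2)$. As $2b^2\mu\le b\mu^2+b^3$, there is an absolute
constant $K\ge1$ such that
\[
\E[(\xi-S)^2]\le\frac12-\frac{\mu^2}8-\frac{\kappa^2b^2}4+K(\mu^4+b\mu^2+b^3).
\]
We choose $b=b_0\ep$ with $b_0=\kappa^2/(8K)$. By \eqref{eq:5.2} and
\eqref{eq:5.3},
\[
\E[(\xi-S)^2]\le\gamma(\ep)
-\left\{\frac{\kappa^2b_0^2}8-\frac{2(2K+1)}C\right\}\ep^2.
\]
We put $\eta=\kappa^2b_0^2/32$, and take $C$ so large that the expression in
braces is at least $2\eta$.

\emph{Step 4: starting at time zero.} With $\zeta=X_0-\xi(0)$, the solution of
\eqref{eq:1.3} is
\[
X(t)=\xi(t)+e^{-at}\zeta,\qquad Y(t)=Y^\circ(t)+\mu\zeta\int_0^te^{-au}du.
\]
If $a>0$, then $e^{-at}\zeta\to0$ in $L^2$. If $a=0$, then $Y(t)/(\mu t)\to\zeta$
in $L^2$ by the mean ergodic theorem. In either case, $e^{-at}\zeta$ and, for each
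fixed $u>0$, the increment $Y^\circ(t)-Y^\circ(t-u)$ have $\F^Y(t)$-measurable
estimates whose $L^2$ errors tend to $0$ as $t\to\infty$.

The variable $S(t)$ is measurable with respect to these increments. It can thus
be approximated in $L^2$ by bounded Lipschitz functions of finitely many of them,
and by stationarity the same function serves for every $t$. We insert the
estimated increments into such a function and add the estimate of
$e^{-at}\zeta$. This shows that
$\limsup_{t\to\infty}P(t)\le\E[(\xi-S)^2]$, and \eqref{eq:5.1} follows.
\end{proof}

\begin{rem}
By \eqref{eq:4.4}, the inequality \eqref{eq:1.5} holds for $\ep\le\ep_0$ and fails
for $\ep\ge30C\ep_0$. The relative gain in Theorem \ref{thm:5.1} stays bounded
away from zero as $\ep\to\infty$. We have not decided \eqref{eq:1.5} between the
two levels, nor found the least error beyond $\ep_0$; by Theorem \ref{thm:2.3} and
Proposition \ref{prop:4.5}, it lies between $\gamma(\sqrt2\ep)$ and $\gamma(\ep)$.
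\end{rem}

\end{document}
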